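# Nonparametric Estimation of a Regression Function: A Berry–Esseen Bound for the Isotonized Kernel Estimator

Claude

*Autonomous unpublished manuscript*

## Summary

Let $g^{**}$ be the isotonic regression, over an equally spaced interior grid, of a kernel regression estimator with bandwidth $a$. We assume a quasi-uniform fixed design, i.i.d. errors with a finite third moment, a nonnegative Lipschitz kernel of bounded support, and isotonic weights bounded above and below. At each grid point, the law of $g^{**}$ is shown to be within $O((na)^{-1/2})$ of its law under normal errors, in Kolmogorov distance. The bound is uniform in the bandwidth, the grid spacing and the regression function, and its order is optimal.

If $na$ is large and the mean of the kernel estimator is nearly constant over about $M$ disjoint windows on each side, the bound improves to $O((naM)^{-1/2}\log^9(eM))$. This is optimal up to the logarithm of $M$. For nondecreasing regression functions with locally positive slope, a rate of convergence to the normal law follows.

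*AMS subject classifications:* Primary 62E20; Secondary 62G08, 60F05.

*Key words and phrases:* Berry–Esseen bound; isotonic regression; kernel estimator; third moment.

## 1. Introduction

We observe $Y_i=g(x_i)+e_i$, $i=1,\dots,n$, at fixed points $0=x_0<x_1<\dots<x_n\le1$. A kernel estimator of $g$, with kernel $k$ and bandwidth $a$, is evaluated on a grid of spacing $d$ and then made monotone by weighted isotonic regression. The following conditions are assumed throughout.

- **(A1)** $1/C_0\le n(x_i-x_{i-1})\le C_0$ for all $i$.
- **(A2)** The errors are i.i.d. with mean $0$, variance $\sigma^2>0$ and $\gamma=E|e_1/\sigma|^3<\infty$.
- **(A3)** $k$ is a Lipschitz probability density on the line, vanishing outside $[-1,1]$.
- **(A4)** The grid is $t_j=t_0+jd$, $j_-\le j\le j_+$, where $j_-\le0\le j_+$. Each window $[t_j-a,t_j+a]$ lies in $[x_1,x_n]$. The weights $w_j$ lie in $[1/C_0,C_0]$.

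Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $C_0$ and $k$.

Cheng and Lin (1979) obtained the normal approximation rate $(na)^{-1/2}$ for the kernel estimator itself. Their Theorem 3.1 asserts asymptotic normality of the isotonized estimator, without a rate. It requires a nondecreasing $g$ with locally positive derivative, $na^3\to0$, and a grid so coarse that $d\sqrt{na}$ grows like a power of $n$. Isotonization then changes the estimate with probability tending to zero.

Mammen (1991) proved first-order equivalence with the kernel estimator for $a\asymp n^{-1/5}$, and Westling, van der Laan and Carone (2020) gave general conditions for such equivalence. Anevski and Hössjer (2006) found the normal and nonnormal limits across bandwidths. The effect of grouping or of a grid on isotonic estimators was studied by Wright (1982) and by Tang, Banerjee and Kosorok (2012).

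The closest quantitative result is that of Han and Kato (2022), for the unsmoothed isotonic estimator. With subexponential errors and a smooth $g$ of positive slope, they proved convergence to Chernoff's law at rate $n^{-1/3}$ times a power of $\log n$. Nagaev's (1970) boundary crossing theorem needs only three moments, but concerns a random walk and a Lipschitz boundary. The sharp bounds for general maxima of Chernozhukov, Chetverikov, Kato and Koike (2026) have exponent $1/6$ under a third moment condition, and contain logarithms of the dimension even for bounded variables.

We show that the rate $(na)^{-1/2}$ survives isotonization under (A1)–(A4) alone, with no condition on $g$ and no relation between $n$, $a$ and $d$. Since the estimator need not be nearly normal, we compare it with the same estimator under normal errors. We know of no earlier Berry–Esseen bound for it in the regimes where isotonization has a first-order effect. Section 2 treats local nonlinear functionals of the kernel estimator. Section 3 contains the main theorem, a lower bound, and the normal approximation.

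The estimators are as follows. Put

$$\hat g(t)=\sum_{i=1}^n c_i(t)Y_i,\qquad c_i(t)=\int a^{-1}k\big((t-z)/a\big)\,\lambda_i(dz).\tag{1.1}$$

We allow the three choices considered by Cheng and Lin:

- $g_{1n}$: $\lambda_i$ is Lebesgue measure on $[x_{i-1},x_i]$.
- $g_{2n}$, of Clark (1977): the density of $\lambda_i$ is the coefficient of $Y_i$ in the linear interpolant of the data.
- $g_{3n}$, of Priestley and Chao (1972): $\lambda_i$ is the mass $x_i-x_{i-1}$ placed at $x_i$.

The isotonic estimator at $t_0$, which is also its value on $[t_0,t_0+d)$, is

$$g^{**}=\max_{j_--1\le u<0}\ \min_{0\le v\le j_+}\ \frac{\sum_{u<j\le v}w_j\hat g(t_j)}{\sum_{u<j\le v}w_j}.\tag{1.2}$$

Let $g_G^{**}$ be the same statistic with $N(0,\sigma^2)$ errors, and define

$$\Delta=\sup_y\big|P(g^{**}\le y)-P(g_G^{**}\le y)\big|.$$

## 2. Gaussian approximation for functionals of the kernel estimator

We begin by recalling the inequality of Bikelis (1966).

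**Lemma 2.1.** *If $\xi_i$ are independent and centered, and $B^2=\sum E\xi_i^2>0$, then*

$$\Big|P\Big(\sum\xi_i\le z\Big)-\Phi(z/B)\Big|\le C(B+|z|)^{-3}\sum E|\xi_i|^3 .$$

Normal summands may be omitted from the last sum, since they can be split into arbitrarily small independent pieces.

Write

$$m=na,\qquad \beta=\gamma/\sqrt m,\qquad J=\max(1,a/d),\qquad \pi_j=w_j/J,$$

and $\pi(\mathcal K)=\sum_{j\in\mathcal K}\pi_j$. In this section $\beta$ is below a small constant, so $m$ is large. Define vectors $\psi_j$ by $\psi_j(i)=\sqrt m\,c_i(t_j)$. Each $\lambda_i$ has mass of order $1/n$, located within $C/n$ of $x_i$. Hence, with $\varphi_j(i)$ the $\lambda_i$-average of $k((t_j-\cdot)/a)$,

$$\psi_j(i)=m^{-1/2}\nu_i\varphi_j(i),\qquad \nu_i\asymp1,\qquad 0\le\varphi_j\le C,\qquad \max_i\varphi_j(i)\ge c,\tag{2.1}$$

$$|\varphi_j(i)-\varphi_{j'}(i')|\lesssim |i-i'|/m+|j-j'|/J.\tag{2.2}$$

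Only these properties are used in this section.

Let $I$ be an interval of $\asymp m$ observation indices. Let $\mathcal J$ be an interval of at most $CJ$ grid indices, with a marked element $j_0$. For $v\in\mathcal J$, let $\bar\psi_v$ be the $\pi$-weighted average of the $\psi_j$ with $j$ between $j_0$ and $v$ inclusive, restricted to $I$. Define a seminorm on $\mathbb R^I$ by

$$\|x\|=\max_{v\in\mathcal J}|\langle\bar\psi_v,x\rangle|.$$

For an interval $\mathcal K\subset\mathcal J$,

$$\Big|\sum_{j\in\mathcal K}\pi_j\langle\psi_j,x\rangle\Big|\le
\begin{cases}C\|x\|&\text{always},\\ 3\pi(\mathcal K)\|x\|&\text{if }j_0\in\mathcal K.\end{cases}\tag{2.3}$$

We write $|\cdot|$ for the Euclidean norm, $\delta_i$ for the coordinate vectors, and $G$ for a standard normal vector. The letter $X$ denotes any vector with independent coordinates of mean $0$, variance $1$ and third absolute moment at most $2\gamma$. Some coordinates may be normal.

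**Lemma 2.2.**

*(a) $\|\delta_i\|\lesssim m^{-1/2}$ and $E\|X\|^3+E\|G\|^4\lesssim1$.*

*(b) For $q=1,2,4,\dots$ there are vectors $p_{iq}\in\mathbb R^I$, equal to $\delta_i$ when $q\ge m$, such that*

$$|p_{iq}|^2\lesssim q/m,\qquad \sum_{i\in I}\|\delta_i-p_{iq}\|\lesssim\sqrt m\,q^{-6/5}.$$

**Proof.** The first bound follows from (2.1). Summation by parts gives $\|x\|\lesssim m^{-1/2}\max_l|\sum_{i\le l}\nu_ix_i|$, so the inequalities of Doob and Rosenthal complete (a).

For (b), let $q<m$ and $H=\lceil q^{4/5}\rceil$. Write the indices $v\ge j_0$ in $\mathcal J$ as $j_0+l$, $0\le l<N$, where $N\lesssim J$. Divide them into $H$ classes according to $\lfloor H\sqrt{l/N}\rfloor$. If $l_*$ is the first member of the class of $l$, then $(l-l_*)^2\le4lN/H^2$.

In $\bar\psi_{j_0+l}$, replace each $\psi_{j_0+l'}$, $l_*\le l'\le l$, by $\psi_{j_0+l_*}$. By (2.2), every coordinate changes by at most

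$$Cm^{-1/2}\frac{(l-l_*)^2}{J(l+1)}\lesssim m^{-1/2}H^{-2}.$$

The modified averages of one class span at most two dimensions. Treat $v\le j_0$ in the same way. All the $\bar\psi_v$ are then approximated, with this coordinatewise accuracy, from a subspace of dimension at most $4H$.

Let $\Pi$ be the orthogonal projection on that subspace. Then $\sum|\Pi\delta_i|^2\le4H$ and

$$\sum_i\|\delta_i-\Pi\delta_i\|\lesssim H^{-2}\sum_i\big(m^{-1/2}+|\Pi\delta_i|\big)\lesssim\sqrt m\,H^{-3/2}.$$

Take $p_{iq}=\Pi\delta_i$ whenever $|\Pi\delta_i|^2\le q/m$. At most $4Hm/q$ indices remain. For each of them, let $p_{iq}$ be the average of $(\nu_i/\nu_{i'})\delta_{i'}$ over $\lceil|I|/q\rceil$ consecutive indices $i'\in I$ that include $i$. Then $|p_{iq}|^2\lesssim q/m$, and $\|\delta_i-p_{iq}\|\lesssim m^{-1/2}/q$ by (2.2). The total error is at most $C\sqrt m\,(H^{-3/2}+Hq^{-2})$, as required. □

Because the exponent $6/5$ exceeds $1$, the next theorem holds without a logarithm. In fixed dimension, bounds of this kind go back to Sweeting (1977). We use Gaussian interpolation with a recursive estimate in the manner of Götze (1991).

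**Theorem 2.3.** *If $f$ is measurable and*

$$|f(x)-f(y)|\le(\|x-y\|+\beta)(1+\|x\|+\|y\|)^2,\tag{2.4}$$

*then $|Ef(X)-Ef(G)|\lesssim\beta$.*

**Proof.** Let $\mathcal L$ be the class of functions satisfying (2.4) without the term $\beta$. We first reduce to this class. Assume $f(0)=0$ and put $f_1(x)=f(x)/(1+\|x\|)^2$. Then $|f_1(x)-f_1(y)|\le C(\|x-y\|+\beta)$. This is direct for $\|x-y\|\le1$ and follows in general by subdividing the segment. The function $f_2(x)=\inf_y\{f_1(y)+C\|x-y\|\}$ is $C$-Lipschitz and within $C\beta$ of $f_1$. Thus $f_2(x)(1+\|x\|)^2$ belongs to $C\mathcal L$ and is within $C\beta(1+\|x\|)^2$ of $f(x)$.

Next we reduce to bounded coordinates. Let $E_i$ be the union of $\{|X_i|>\sqrt m\}$ and an independent event of probability $\gamma m^{-3/2}$. Then $P(E_i)\le3\gamma m^{-3/2}$ and $E(|X_i|^3\mid E_i)\le2m^{3/2}$. On $E_i$, replace $X_i$ by its conditional mean plus or minus its conditional standard deviation, using a fair independent sign. The new variable has mean $0$, variance $1$, third absolute moment $O(\gamma)$, and absolute value at most $2\sqrt m$. Making these replacements one at a time changes $Ef(X)$, for $f\in\mathcal L$, by at most

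$$C\sum_iE\big[1_{E_i}(1+|X_i|/\sqrt m)^3\big]\lesssim\beta.$$

For the bounded vector, put $\eta=\sup_{f\in\mathcal L}|Ef(X)-Ef(G)|$, which is finite. Fix $f\in\mathcal L$ and $0<\varepsilon\le1$. For $0\le t\le1$ let

$$\theta=\sqrt{1-t},\qquad \tau=t+\varepsilon^2,\qquad f_\tau(x)=Ef(x+\sqrt\tau G),\qquad \Psi(t)=Ef_\tau(\theta X).$$

Then $\Psi(0)$ and $\Psi(1)$ are within $C\varepsilon$ of $Ef(X)$ and $Ef(G)$ respectively, and

$$\Psi'(t)=\tfrac12\sum_iE\big[\partial_i^2f_\tau(\theta X)-\theta^{-1}X_i\,\partial_if_\tau(\theta X)\big].$$

Let $X^{(i)}=X-X_i\delta_i$ and $T_{is}=E\nabla^3f_\tau(\theta X^{(i)}+s\delta_i)$. Taylor expansion in $X_i$ gives

$$|\Psi'(t)|\lesssim\gamma\sum_i\sup_{|s|\le2\sqrt m}|T_{is}[\delta_i,\delta_i,\delta_i]|.\tag{2.5}$$

Placing one derivative on $f$ and two on the normal density yields

$$|\nabla^3f_\tau(x)[u,p,p']|\lesssim\tau^{-1}\|u\|\,|p|\,|p'|\,(1+\|x\|)^2.\tag{2.6}$$

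The difference between the values of $T_{is}$ at $(p_{i,2q},p_{i,2q},p_{i,2q})$ and $(p_{iq},p_{iq},p_{iq})$ is a sum of three terms, each with one argument $p_{i,2q}-p_{iq}$. By (2.6) and Lemma 2.2, replacing $\delta_i$ by $p_{iQ}$ in the sum (2.5) therefore costs at most

$$C\tau^{-1}\sum_{q\ge Q}(q/m)\sqrt m\,q^{-6/5}\lesssim m^{-1/2}\tau^{-1}Q^{-1/5},\tag{2.7}$$

where $q$ and $Q$ are powers of two.

For the remaining term, place all three derivatives on the density. With $H_3(z)=z^3-3z$,

$$T_{is}[p,p,p]=\tau^{-3/2}|p|^3E\big[f(\theta X^{(i)}+s\delta_i+\sqrt\tau G)\,H_3(\langle p,G\rangle/|p|)\big].$$

The function $x\mapsto f(\theta x+z)$ lies in $C(1+\|z\|)^2\mathcal L$. Conditionally on $G$, replace $X^{(i)}$ first by $X$ and then by an independent standard normal vector. For $p=p_{iQ}$ the error is at most $C\tau^{-3/2}(Q/m)^{3/2}(\beta+\eta)$. The result is $\nabla^3f_{1+\varepsilon^2}(s\delta_i)[p_{iQ},p_{iQ},p_{iQ}]$.

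These last quantities contribute $O(m^{-1/2})$ to the sum in (2.5). Indeed, we can telescope down to $q=1$ as in (2.7), and then use (2.6) with $\sum_i\|p_{i1}\|\lesssim\sqrt m$. Altogether,

$$|\Psi'(t)|\lesssim\beta\big\{1+\tau^{-1}Q^{-1/5}+\tau^{-3/2}Q^{3/2}(\beta+\eta)\big\}.$$

Choose $Q\asymp(\tau/\varepsilon^2)^{1/6}$ and integrate. This gives $\eta\le C\{\varepsilon+\beta+\beta(\beta+\eta)/\varepsilon\}$. The choice $\varepsilon=2C\beta$ finishes the proof. □

**Theorem 2.4.** *Assume the following conditions:*

*(i) $|F(x)-F(y)|\le C\|x-y\|$ on $\mathbb R^I$;*

*(ii) $F(x+s\delta_i)-F(x)\ge cs/\sqrt m$ for all $x$, all $s\ge0$, and all $i$ in an interval $I_0\subset I$ with $|I_0|\ge cm$.*

*Then*

$$|P(F(X)\le z)-P(F(G)\le z)|\lesssim\beta\,(1+|z-F(0)|)^{-2}.$$

**Proof.** We first adapt the concentration argument of Chen and Shao (2001) to show that (ii) implies

$$P(|F(X)-z|\le\lambda)\lesssim\lambda+\beta.\tag{2.8}$$

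Call this event $\mathcal E$, and let $\chi(x)$ be $F(x)-z$ clipped to $[-\lambda-\beta,\lambda+\beta]$. Form $X^i$ by replacing $X_i$ with an independent copy $X_i'$. Put $D_i=|X_i-X_i'|$ and $V_i=D_i\min(D_i,16\gamma)$. For $i\in I_0$, condition (ii) gives

$$2E[X_i\chi(X)]=E\big[(X_i-X_i')(\chi(X)-\chi(X^i))\big]\gtrsim m^{-1/2}E[1_{\mathcal E}V_i].$$

Let $\bar V$ be the average of the $V_i$ over $I_0$. Summing, and using $E|\sum_{I_0}X_i|\lesssim\sqrt m$, gives $E[1_{\mathcal E}\bar V]\lesssim\lambda+\beta$. Moreover, $EV_i\ge ED_i^2-ED_i^3/(16\gamma)\ge1$ and $\operatorname{Var}\bar V\lesssim\beta^2$. This proves (2.8).

Now split $I$ into two intervals, each containing about half of $I_0$, and write $X=(X_{\rm L},X_{\rm R})$ accordingly. Put $f(x)=P(F(x,X_{\rm R})\le z)$ and $\Gamma=|z-F(0)|$. By (2.8),

$$|f(x)-f(y)|\le P\big(|F(x,X_{\rm R})-z|\le C\|x-y\|\big)\lesssim\|x-y\|+\beta.$$

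If $1+\|x\|+\|y\|\le c\Gamma$, the event displayed forces $\|X_{\rm R}\|\gtrsim\Gamma$. Split $X_{\rm R}$ into two parts, each containing about a quarter of $I_0$. One part must then have seminorm $\gtrsim\Gamma$, which has probability $O(\Gamma^{-2})$. Conditioning on that part and applying (2.8) to the other improves the last bound by a factor $C\Gamma^{-2}$.

Hence $c(1+\Gamma)^2f$ satisfies (2.4), and Theorem 2.3 replaces $X_{\rm L}$ by a normal vector with the stated error. The same argument then replaces $X_{\rm R}$. □

## 3. Approximation of the distribution of the isotonic estimator

**Theorem 3.1.** *Assume (A1)–(A4), and let $\hat g$ be any of $g_{1n},g_{2n},g_{3n}$. For every function $g$,*

$$\Delta\le\frac{C\gamma}{\sqrt{na}}.\tag{3.1}$$

*Let $M\ge1$, and assume in addition:*

*(i) $na\ge C_1\gamma^2$, where $C_1$ depends only on $C_0$ and $k$;*

*(ii) the grid contains $t_j$ for all $|j|\le M\max(1,a/d)$;*

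*(iii) $|E\hat g(t_j)-E\hat g(t_0)|\le\sigma(naM)^{-1/2}$ for these $j$.*

*Then*

$$\Delta\le\frac{C\gamma\log^9(eM)}{\sqrt{naM}}.\tag{3.2}$$

We will replace the errors by normal variables in blocks of about $m$. A distant block matters only when a certain process is close to its minimum there, and two lemmas control how often that happens. Since (3.1) is trivial when (i) fails, we assume that $\beta$ is small.

**Notation for the proof.** Fix $y$. Put $X_i=e_i/\sigma$ and $\mu_j=\sqrt m\,(E\hat g(t_j)-y)/\sigma$. Define

$$Z_{-1}=0,\qquad Z_j-Z_{j-1}=\pi_j\big(\mu_j+\langle\psi_j,X\rangle\big),\quad j_-\le j\le j_+,$$

and set $Z_v=+\infty$ for all remaining $v$. By (1.2),

$$\mathcal A:=\{g^{**}\le y\}=\{R_+\le R_-\},\qquad R_+=\min_{v\ge0}Z_v,\quad R_-=\min_{u<0}Z_u.$$

To avoid incomplete blocks, continue the design, errors, grid and weights indefinitely in both directions. Use design spacing $1/n$ and point masses $1/n$ for the new $\lambda_i$. By (A4) the original $\psi_j$ are unchanged, and we leave $Z$ as defined above.

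Let $s_j$ be the position of $t_j$ on the index scale, obtained by interpolating $x_i\mapsto i$ linearly. The support of $\psi_j$ is within $Cm$ of $s_j$. If $d/a$ is large, delete unused indices between consecutive windows, leaving gaps of about $m$ indices, and renumber. This preserves (2.1) and (2.2), and ensures $s_{j+1}-s_j\asymp m/J$ in every case.

For a large constant $C_2$, *block* $b$ is

$$I_b=\{i:(b-\tfrac12)C_2m\le i-s_0<(b+\tfrac12)C_2m\}.$$

We say that $j$ lies in *cell* $\kappa(j)=b$ if $s_j$ satisfies the same inequalities. A cell contains $\asymp J$ grid indices. The support of $\psi_j$ meets $I_b$ only if $|\kappa(j)-b|\le1$. Define

$$S_b=\sum_{i\in I_b}X_i\sum_j\pi_j\psi_j(i).$$

The coefficients of $S_b$ lie in $[0,Cm^{-1/2}]$. Their sum is at least $c\sqrt m$, because at least $cJ$ supports lie inside $I_b$. Thus $\operatorname{Var}S_b\asymp1$, and the third absolute moments of its summands add up to $O(\beta)$.

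For $b\ge2$,

$$\begin{aligned}&Z_v\text{ does not involve block }b&&\text{if }\kappa(v)\le b-2,\\
&Z_v\text{ involves block }b\text{ only through the summand }S_b&&\text{if }\kappa(v)\ge b+2.\end{aligned}\tag{3.3}$$

The random part of $Z_v-Z_u$ is a sum of consecutive $S_b$ and at most six terms of the form (2.3). Doob's inequality and Lemma 2.2(a) therefore give

$$E\max\big|Z_v-Z_u-E(Z_v-Z_u)\big|^2\lesssim r,\tag{3.4}$$

where the maximum is over finite $Z_u,Z_v$ in $r$ consecutive cells.

These facts and the next two lemmas hold when any fixed collection of blocks is made normal. They also have mirror images on the negative side, with $-X$ and $-\mu_j$ in place of $X$ and $\mu_j$.

**Lemma 3.2.** *Let $M\ge1$. Suppose that all $j\ge0$ with $\kappa(j)\le M$ belong to the original grid and satisfy $\mu_j\le M^{-1/2}$. If $H$ depends only on blocks $b\le1$, then*

$$P(|R_+-H|\le1)\lesssim M^{-1/2}\log^2(eM).$$

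**Proof.** We may take $M$ large. We first bound a survival probability by optional stopping and positive association, as Denisov, Sakhanenko and Wachtel (2018) do for random walks.

Fix an integer $2\le s\le M/2$ and condition on blocks $b\le s$. Choose $v_l$ in cell $s+l+2$, and let $Z^\circ$ be the conditional mean of $Z_{v_0}$. Put $\bar\mu=CM^{-1/2}$ and $n_0=\lfloor c_1M\rfloor$, with $c_1$ small. For $0\le l\le n_0$,

$$Z_{v_l}\le Z^\circ+\sum_{b=s+1}^{s+l}(S_b+\bar\mu)+\xi_l.$$

Here $\xi_l$ is the contribution of blocks $s+l+1,s+l+2,s+l+3$ to $\sum_{j=0}^{v_l}\pi_j\langle\psi_j,X\rangle$. Its coefficients are nonnegative and its variance is bounded.

For $z\ge0$, let $U_l=z+\sum_{b=s+1}^{s+l}(S_b+\bar\mu)$. Define the stopping time

$$\tau=\min\{l\ge3:U_{l-3}+\xi_{l-3}<0\},\qquad p_l=P(\tau>l).$$

Suppose $|U_l|\le L$, where $1\le L\le\sqrt{n_0}$. If $c_1$ is small, the drift over the next $CL^2$ steps is at most $L$. By Lemma 2.1, stopping occurs within $O(L^2)$ steps with conditional probability at least $1/4$. The expected number of $l<\tau$ with $|U_l|\le L$ is therefore $O(L^2)$. Summing over dyadic $L$ gives

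$$E\sum_{l<\tau\wedge n_0}(1+|U_l|)^{-2}\lesssim\log M.$$

Also $E(u+S_b)_+-u_+\le E(|S_b|-|u|)_+\lesssim(1+|u|)^{-2}$. Both $(U_l)_+$ and $1\{\tau>l\}$ are nondecreasing in the errors. Harris's correlation inequality now gives, for $1\le l\le n_0$,

$$c\sqrt l\,p_l\le E[(U_l)_+;\tau>l]\le E(U_{\tau\wedge l})_+\le z+\bar\mu\sum_{l'<l}p_{l'}+C\log M.$$

Maximize over $l$. Since $\bar\mu\sqrt{n_0}$ is small, the middle term on the right can be absorbed, and $\max_l\sqrt l\,p_l\lesssim z+\log M$. Consequently,

$$P\big(Z_v\ge Z^\circ-z\text{ whenever }\kappa(v)\ge s\ \big|\ \text{blocks }b\le s\big)\lesssim\frac{z+\log M}{\sqrt M}.\tag{3.5}$$

For dyadic $8\le r\le M/4$, let $R_r$ be the minimum of $Z$ over cells $r,\dots,2r-1$. Apply (3.5) with $s=2r$ and $z=(Z^\circ-R_r)_+$. By (3.4), $Ez\lesssim\sqrt r+\bar\mu r\lesssim\sqrt r$. The event that no later value of $Z$ is below $R_r$ thus has probability $O(\sqrt{r/M}\log M)$.

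That event does not involve blocks $2,\dots,r-2$, and neither does $H$. These blocks add $S_2+\dots+S_{r-2}$ to $R_r$. By Lemma 2.1, this sum falls in any interval of length two with probability $O(r^{-1/2})$. Hence

$$P(R_+=R_r,\ |R_r-H|\le1)\lesssim M^{-1/2}\log M.$$

For a minimum in cells $0,\dots,7$, the same bound follows from (3.5) alone. For a minimum beyond the last dyadic range, it follows from the concentration of $S_2+\dots+S_{\lfloor M/8\rfloor}$ alone. Summing these $O(\log M)$ bounds proves the lemma. □

Fix a dyadic $r\ge16$. Blocks $b\le r/2-2$ make a common contribution $\Xi$ to all $Z_v$ with $\kappa(v)\ge r/2$. Let $\kappa^*$ be the cell of the first minimizer among these $v$. For $r\le b<2r$, set $b_0=b-1$ and $b_h=b+2^h$ for $h\ge1$. For $h\ge0$, let $\iota,\alpha,\omega$ be the minima of $Z_v-\Xi$ over

$$r/2\le\kappa(v)\le b-2,\qquad b_h\le\kappa(v)<b_{h+1},\qquad \kappa(v)\ge b_{h+1},$$

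respectively. Define the gap

$$\Gamma_{bh}=\big(\alpha-\min(\iota,\omega)\big)_+,$$

with $\Gamma_{bh}=\infty$ when $\alpha=\infty$.

**Lemma 3.3.** *Let $L\ge1$, $N\ge r$ and $T=C(2^h+L^2\log N)$. Then*

$$\sum_{r\le b<2r}P(\Gamma_{bh}\le L)\lesssim N^{-1}+T(\log N)^2\,P(\kappa^*\le2r+T).$$

**Proof.** Put $K=\lceil20\log N\rceil$ and $n_L=\lceil CL^2\rceil$. Write a sum $U$ of $Kn_L$ consecutive block sums as $U_1+\dots+U_K$, with $n_L$ blocks in each term. By Lemma 2.1, $P(U_l\ge0)\ge1/4$ and $P(U_l<-L)\ge1/4$. Separating the case in which all $U_l$ are negative gives, for every $z$,

$$P(U\le z+L)\le(3/4)^K+\sum_lP(U-U_l\le z+L)\le N^{-5}+4K\,P(U<z).\tag{3.6}$$

Take $b$ with $\alpha<\infty$. Let $U$ be the sum for the $Kn_L$ blocks ending at $b-3$, and $U'$ the sum for the $Kn_L$ blocks starting at $b_{h+1}+1$. Define $\iota'\ge\iota$ and $\omega'\ge\omega$ by restricting the two minima to

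$$\kappa(v)\le b-4-Kn_L\qquad\text{and}\qquad\kappa(v)\ge b_{h+1}+Kn_L+2 .$$

Condition on all blocks outside $U$ and $U'$. By (3.3), $\alpha-\iota'$ equals $U$ plus a constant, and $\alpha-\omega'$ equals $-U'$ plus a constant. Apply (3.6) to the independent variables $U$ and $-U'$, omitting a side if its minimum is infinite. We obtain

$$P(\Gamma_{bh}\le L)\lesssim KN^{-5}+K^2P\big(\alpha<\min(\iota',\omega')\big).$$

The last event implies $|\kappa^*-b|\le T$. Summation over $b$ completes the proof. □

**Proof of Theorem 3.1.** For (3.1), take $M=1$ below. For (3.2), replace $M$ by $\max(1,\lfloor cM\rfloor)$ with $c$ small. We may then assume that either $M=1$, or all $j$ with $|\kappa(j)|\le M$ belong to the original grid and satisfy $|\mu_j-\mu_0|\le M^{-1/2}$.

Make each block normal with probability $p$, independently of everything else. We call the choice made for a block its *type*. Let $D_b(p)$ be the difference between the probabilities of $\mathcal A$ given the two types of block $b$. Only finitely many blocks matter. Differentiation in $p$ shows that it suffices to prove

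$$\int_0^1\sum_b|D_b(p)|\,dp\lesssim\beta M^{-1/2}\log^9(eM).\tag{3.7}$$

We will use the following consequence of Markov's inequality. Suppose $0\le\Gamma\le\Gamma^\circ+\xi$, where $\Gamma^\circ,\xi\ge0$ are independent and $E\xi\lesssim s$. Then

$$E(s+\Gamma^\circ)^{-2}\lesssim E(s+\Gamma)^{-2}.\tag{3.8}$$

*Step 1: the blocks $|b|<16$.* Let $I$ be their union, $\mathcal J=\{j:|\kappa(j)|\le16\}$ and $j_0=0$. Condition on the types and on the errors outside $I$. Then $\mathcal A=\{F(X_I)\le0\}$, where

$$F=\max_{u<0}\min_{v\ge0}\frac{Z_v-Z_u}{\pi((u,v]\cap\mathcal J)}$$

and $u,v$ range as in (1.2).

By (2.3), $F$ satisfies condition (i) of Theorem 2.4. By (2.1) and (2.2), there is an interval $I_0$ of at least $cm$ indices on which $\psi_j(i)\ge c/\sqrt m$ for all $|j|\le cJ$. Such $j$ carry a fixed fraction of the weight of each $(u,v]\cap\mathcal J$, because that interval contains $0$. Thus condition (ii) also holds.

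The number $|F(0)|$ is at least $c$ times the value of $|R_+-R_-|$ at $X_I=0$. Compare both choices of the type of block $b$ with a fully normal $X_I$. Theorem 2.4 and (3.8) give

$$|D_b(p)|\lesssim\beta\,E(1+|R_+-R_-|)^{-2}\lesssim\beta M^{-1/2}\log^2(eM).\tag{3.9}$$

The last inequality is trivial for $M=1$. Otherwise, sum over unit intervals, using Lemma 3.2 if $\mu_0\le0$ and its mirror image if $\mu_0>0$.

*Step 2: one distant block.* Let $r\le b<2r$, with $r\ge16$ dyadic, and condition on the types. Put

$$\zeta=R_--\Xi,\qquad \mu=(-\mu_0)_+,\qquad \rho=\min\big\{r^{-1/2},\ (\mu+M^{-1/2})\log^2(eM)\big\}.$$

The level $\zeta$ involves only blocks up to $r/2-2$, whereas $\iota,\alpha,\omega$ involve only later blocks.

The variable $\zeta+S_2$ is independent of $S_2$, and it falls in any unit interval with probability $O(\rho)$. The first bound in the definition of $\rho$ comes from the independent summand $-(S_3+\dots+S_{r/2-2})$. The second comes from the mirror image of Lemma 3.2, with $(\mu+M^{-1/2})^{-2}$ in place of $M$. It is trivial when that number is at most $1$.

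By Lemma 2.1, $P(|S_2-z|\le\lambda)\lesssim(\lambda+\beta)(1+|z|)^{-3}$ for $\lambda\le1$. It follows that

$$P(|\zeta-z|\le\lambda)\lesssim\rho(\lambda+\beta)\qquad\text{for all }z\text{ and all }\lambda\ge0.\tag{3.10}$$

Let $\mathcal E_b$ be the event that $Z_v>R_-$ for all $v\ge0$ with $\kappa(v)\le b-2$. It involves only blocks before $b$, and it implies $\zeta<\iota$. Classifying by the last cell in which $Z_v\le R_-$ gives

$$1_{\mathcal A^c}=1_{\mathcal E_b}-\sum_{h\ge0}1\{\mathcal E_b,\ \alpha\le\zeta<\omega\}.$$

Let $D_{bh}$ be the change in the expectation of the $h$th summand when the type of block $b$ is changed. Let $V_{bh}$ be one plus the number of normal blocks $b'$ with $b<b'\le b_h-2$. We claim that

$$|D_{bh}|\lesssim\beta\rho\,E\big(\sqrt{V_{bh}}+\Gamma_{bh}\big)^{-2}.\tag{3.11}$$

Terms with $\alpha=\infty$ vanish and can be ignored.

Suppose first that $h=0$. Condition on all blocks after $r/2-2$ except $b$. Write $x$ for the value of block $b$, and put

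$$f(x)=P\big(\mathcal E_b,\ \alpha(x)\le\zeta<\omega(x)\big).$$

Use the seminorm of Section 2 with $I=I_b$ and with $\mathcal J$ the union of cells $b-1,b,b+1$. By (2.3), $\alpha$ is $C$-Lipschitz, and so is $\omega$ if it is finite. Hence (3.10) gives $|f(x)-f(x')|\lesssim\rho(\|x-x'\|+\beta)$.

Moreover, $f(x)=0$ unless $\alpha(x)<\min(\iota,\omega(x))$. Thus $f$ vanishes for $\|x\|<c\Gamma^\circ$, where $\Gamma^\circ$ is the gap at $x=0$. It follows that $c\rho^{-1}(1+\Gamma^\circ)^2f$ satisfies (2.4). Theorem 2.3 and (3.8) prove (3.11).

Suppose next that $h\ge1$. Let $S$ be the sum of $S_b$ and the $S_{b'}$ for the normal blocks counted in $V_{bh}$. Its variance is of order $V_{bh}$. By (3.3), $\alpha=\alpha^\circ+S$ and $\omega=\omega^\circ+S$, where $\alpha^\circ,\omega^\circ$ do not involve these blocks. Condition on all other blocks. If block $b$ is normal, then $S$ is exactly normal. Lemma 2.1 therefore bounds the conditional change by

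$$C\beta\,1\{\zeta<\iota,\ \alpha^\circ<\omega^\circ\}\Big[\big(\sqrt{V_{bh}}+|\zeta-\alpha^\circ|\big)^{-3}+\big(\sqrt{V_{bh}}+|\zeta-\omega^\circ|\big)^{-3}\Big].$$

On the indicated event, both distances are at least $\Gamma^\circ=(\alpha^\circ-\min(\iota,\omega^\circ))_+$. Integration over $\zeta$, using (3.10), gives $C\beta\rho(\sqrt{V_{bh}}+\Gamma^\circ)^{-2}$. Now (3.8), with $\xi=|S|$, proves (3.11).

*Step 3: summation.* Put $N=r+M$ and $\ell=\log N$. For every $L\ge1$,

$$\rho\sum_{r\le b<2r}P(\Gamma_{bh}\le L)\lesssim\ell^5N^{-1/2}\min(N,\ 2^h+L^2).\tag{3.12}$$

The left side is always at most $\rho r\le\sqrt N$. For the other half of the bound, take $T$ as in Lemma 3.3 and distinguish three cases.

- If $r\ge M/8$, use Lemma 3.3 and $\rho\lesssim N^{-1/2}$.
- If $r<M/8$ and $T\ge M/4$, use $\sqrt N\lesssim TN^{-1/2}$.
- Otherwise $2r+T\le M/2$, and by Lemma 3.3 it is enough to show that $\rho P(\kappa^*\le M/2)\lesssim\ell^2M^{-1/2}$.

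In the third case, the required bound follows from the definition of $\rho$ if $\mu\le2M^{-1/2}$. For larger $\mu$, we have $\mu_j\le-\mu/2$ on cells $0,\dots,M$. The mean of $Z$ then falls by at least $c\mu M$ between any cell up to $M/2$ and cell $M$. By (3.4), $P(\kappa^*\le M/2)\lesssim(\mu^2M)^{-1}$. Since $\rho\lesssim\mu\ell^2$, this proves (3.12).

We now average over the types. The variable $V_{bh}-1$ is binomial with parameters $(2^h-2)_+$ and $p$.

Let $2^h\le N$, and put $V_*=1+p2^h/\ell$. The binomial Chernoff bound gives $V_{bh}\ge cV_*$ outside an event of probability $N^{-3}$. With $L$ running through $\sqrt{V_*},2\sqrt{V_*},4\sqrt{V_*},\dots$, (3.12) gives

$$\begin{aligned}\rho\sum_bE\big(\sqrt{V_{bh}}+\Gamma_{bh}\big)^{-2}
&\lesssim N^{-2}+\ell^5N^{-1/2}\sum_LL^{-2}\min(N,2^h+L^2)\\
&\lesssim\ell^5N^{-1/2}\big(2^h/V_*+\ell\big).\end{aligned}$$

Since $\int_0^12^hV_*^{-1}dp\lesssim\ell^2$, these $O(\ell)$ values of $h$ contribute $O(\beta\ell^8N^{-1/2})$ to (3.7).

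For $2^h>N$, use $\rho r\le\sqrt N$ and $\int_0^1EV_{bh}^{-1}\,dp\lesssim h2^{-h}$. These values of $h$ contribute $O(\beta\ell N^{-1/2})$.

The total over all $b\ge16$ is therefore at most

$$C\beta\sum_{r\text{ dyadic}}\frac{\log^8(r+M)}{\sqrt{r+M}}\lesssim\beta M^{-1/2}\log^9(eM).$$

The blocks $b\le-16$ are handled by the mirror argument. It interchanges strict and weak inequalities, which affects none of the estimates. Together with (3.9), this proves (3.7) and the theorem. □

The next result shows that the order of (3.1) cannot be improved, and that (3.2) can be improved by at most its logarithmic factor.

**Theorem 3.4.** *Assume (A1), (A3), (A4), $\hat g=g_{1n}$ and $na\ge121C_1$. Let $M\ge1$ satisfy condition (ii) of Theorem 3.1. There are a nondecreasing $g$ satisfying condition (iii), and an error law with $\sigma=1$ and $\gamma\le11$, such that*

$$\Delta\ge c\,(naM)^{-1/2}.$$

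*Both may depend on the design, the grid, $a$ and $M$.*

**Proof.** Let $g=0$ on $|t-t_0|\le MJd+2a$, with $g=-H$ to the left and $g=H$ to the right. Condition (iii) holds. Let $T$ be the statistic (1.2) restricted to the maximal run of grid points around $t_0$ at which $E\hat g=0$. For each realization of the errors, $g^{**}=T$ when $H$ is large. It therefore suffices to prove the bound for $T$.

Put $N=mM$. The statistic $T$ depends on at most $CN$ errors. Adding a constant to all of them adds that constant to $T$. It lies between the smallest average starting at the left end of the run and the largest average ending at the right end, taken over intervals containing $0$. All these intervals have $\pi$-weight at least $cM$. Hence (3.4) gives $E|T(G)|\lesssim N^{-1/2}$.

Let $A=K\sqrt N$, $p=A^{-3}$ and $s^2=1-A^2p(1-p)$, where $K$ is a large constant. With independent Bernoulli$(p)$ variables $B_i$, consider

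$$e_i^{\pm}=sG_i\pm A(B_i-p).$$

Both laws have mean $0$, variance $1$ and third absolute moment at most $11$. Outside an event of probability $CNp$, we have $T(e^\pm)=T(sG)\mp Ap$.

The bound on $E|T(G)|$ shows that some half-open interval of length $2Ap$ has probability at least $cAp\sqrt N$ under $T(sG)$. The Kolmogorov distance between $T(e^+)$ and $T(e^-)$ is thus at least

$$cAp\sqrt N-CNp=(cK^{-2}-CK^{-3})N^{-1/2}.$$

For large $K$, one of the two is at distance at least $c'N^{-1/2}$ from $T(G)$. □

We finally return to the normal limit.

**Corollary 3.5.** *Assume (A1)–(A4) and the following conditions:*

*(i) $\hat g=g_{1n}$, and $g$ is nondecreasing on $[0,1]$;*

*(ii) for some $\varepsilon>0$, $g(s')-g(s)\ge\varepsilon(s'-s)$ whenever $s<s'$ lie within $3\max(a,d)$ of $t_0$.*

*Then, with $\Theta=\varepsilon\sqrt{na}\,\max(a,d)/\sigma$,*

$$\sup_z\left|P\left(\frac{g^{**}-E\hat g(t_0)}{[\operatorname{Var}\hat g(t_0)]^{1/2}}\le z\right)-\Phi(z)\right|\le C\left\{\frac{\gamma}{\sqrt{na}}+e^{-c\Theta^2}\right\}.$$

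**Proof.** We may again assume that $\beta$ is small. By (3.1), it suffices to show that $P(g^{**}\ne\hat g(t_0))\lesssim e^{-c\Theta^2}$ for normal errors. Over the range of the grid,

$$\frac{d}{dt}E\hat g(t)=\sum_{i<n}\big(g(x_{i+1})-g(x_i)\big)\,a^{-1}k\big((t-x_i)/a\big).\tag{3.13}$$

This is nonnegative, and it is at least $c\varepsilon$ within $\max(a,d)$ of $t_0$. So $\mu_j-\mu_0\ge c\Theta\min(1,j/J)$ for $j>0$. Put

$$W=\max_{1\le v\le j_+}\frac{\big|\sum_{j=1}^v\pi_j\langle\psi_j-\psi_0,G\rangle\big|}{\sum_{j=1}^v\pi_j\min(1,j/J)}.$$

If $W<c\Theta$, every average in (1.2) starting at $0$ is at least $\hat g(t_0)$. The mirror condition makes every average ending at $0$ at most $\hat g(t_0)$. Together they imply $g^{**}=\hat g(t_0)$. By Gaussian concentration, it remains to prove $EW\lesssim1$, since this also bounds the variances of the variables in $W$.

For $v>J$ the denominator is of order $v/J$, and the bound follows from (3.4) on dyadic ranges. For $v\le J$ the ratio is at most $\max_{1\le j\le J}(J/j)|\langle\psi_j-\psi_0,G\rangle|$. The case $J=1$ is immediate, so let $J=a/d$.

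Consider the stationary process $U(s)=\int k(s-z)\,dB(z)$, where $B$ is Brownian motion. By Cauchy–Schwarz on each $[x_{i-1},x_i]$, the covariance matrix of $(\langle\psi_j,G\rangle)_j$ is at most $C_0$ times that of $(U(j/J))_j$, in the positive semidefinite order. The expected maximum is therefore at most

$$C\,E\sup_{s>0}|U(s)-U(0)|/s.$$

The process $U$ has a stationary derivative of variance $\int(k')^2<\infty$. The $L^2$ maximal ergodic inequality bounds the last expectation. □

**Remarks.**

(1) For fixed $\varepsilon$ and a fixed error law, Corollary 3.5 gives asymptotic normality whenever $na\to\infty$ and $na\max(a,d)^2\to\infty$. Under the grid condition of Cheng and Lin, it gives the rate $O((na)^{-1/2})$, without requiring $na^3\to0$. The limit statement persists if $\sigma$ is estimated consistently. Centering at $g(x)$ requires in addition that $E\hat g(t_0)-g(x)=o((na)^{-1/2})$, which on a coarse grid restricts $x-t_0$.

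(2) Let $\hat g=g_{1n}$, and let $g$ be Lipschitz on a fixed neighborhood of $t_0$ covered by the grid. Suppose $d\le a\le n^{-1/3}$ and $na\ge C_1\gamma^2$. By (3.13), for large $n$ we may take $M\asymp n^{-1/3}/a$. With constants now depending also on $g$ and $\sigma$,

$$\Delta\lesssim\gamma\,n^{-1/3}\log^9\big(en^{-1/3}/a\big).$$

Thus the exponent that Han and Kato obtained for the unsmoothed estimator under exponential moments holds for this Gaussian comparison under three moments. There is no logarithm at the critical bandwidth $a\asymp n^{-1/3}$. If $g$ is constant on the neighborhood, $M\asymp1/a$ gives $\Delta\lesssim\gamma n^{-1/2}\log^9n$.

(3) The power $9$ in (3.2) has not been optimized. We do not know whether any logarithm is needed there.
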